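# Limits of exact tensor methods for nonuniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aksoy, Amburg, and Young gave two ways to evaluate the contribution of a hyperedge $e$ to tensor times same vector (TTSV) for the adjacency tensor of a rank $r$ hypergraph. One is polynomial in $r$, and the other is exponential in $|e|$ but logarithmic in $r$. We ask how far these can be improved when the answer must be exact. We show that $\tilde O(\min\{2^{|e|},r\})$ arithmetic operations per hyperedge suffice, and prove lower bounds against each term of the minimum.

First, suppose one entry of the product for $m$ hyperedges can be computed in time $O(mr^{1-\epsilon})+\mathrm{poly}(r)$, over the integers or modulo a prime rank $r$. Then satisfying assignments of polynomial-size $\mathrm{ACC}^0$ circuits, including CNF formulas of unbounded width, can be counted in time $O(2^{(1-\eta)n})$ for a fixed $\eta>0$. Second, over finite fields and with $r$ written in binary, the contribution of one hyperedge is #P-hard, and computing it with $2^{(1-\epsilon)|e|}\,\mathrm{polylog}(r)$ operations has the same consequence for counting. Third, and unconditionally, once $r$ is large enough in terms of $|e|$, a real straight-line program needs $2^{|e|-1}$ steps for this contribution, even with unit-cost exponentials and logarithms. In that model the bound is tight up to a constant factor.

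## 1. Introduction

To store a nonuniform hypergraph in one tensor, its hyperedges must be brought to a common size. The adjacency tensor of Banerjee, Char, and Mondal [3] does so by repeating vertices in every possible way until each hyperedge reaches the maximum size $r$. One large hyperedge therefore changes how all the others are represented. It is natural to ask whether it must also make all the others expensive.

Aksoy, Amburg, and Young [2] made this tensor usable. Their generating function algorithms multiply it by the same vector in all modes but one (TTSV1) in $O(r^2\log r\cdot\mathrm{Vol}(H))$ operations, where $\mathrm{Vol}(H)$ is the total size of the hyperedges. In all modes but two (TTSV2), they use $O(r^3\log r\cdot\mathrm{Vol}(H))$ operations. Both algorithms repeatedly extract a coefficient, either by subset expansion, at a cost exponential in $|e|$, or by polynomial multiplication, at a cost at least linear in $r$. Shivakumar et al. [12] later shared convolutions between overlapping hyperedges. The dependence on $r$ matters in practice: two datasets in [2], with ranks in the thousands, timed out after being filtered to ranks below 100.

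The lower bounds in [2] describe the running times of particular algorithms. We know of no earlier lower bound for the operation itself, beyond the size of its input and output. In this work we prove three, together with an upper bound to compare them against.

- **Upper bound.** In characteristic zero or at least $r$, TTSV1 takes $\tilde O(\sum_e\min\{2^{|e|},r\})$ operations and TTSV2 takes $\tilde O(r\,\mathrm{Vol}(H))$ (Proposition 3.1). The exponents 2 and 3 of $r$ thus both drop to 1. The main tool here is due to Xin, Zhang, and Zhang [18].
- **The exponent of $r$.** Under a hypothesis on counting Boolean assignments (Hypothesis 2.2), the exponent 1 cannot be lowered, over the integers or over $\mathbb F_r$ (Theorem 4.3). This holds even when all hyperedges but one lie within $r^{o(1)}$ vertices, where they overlap heavily.
- **The base 2, over finite fields.** Under the same hypothesis, no coefficient extraction routine that is polylogarithmic in $r$ can lower the base of $2^{|e|}$. The coefficient is also #P-hard when $r$ is given in binary (Theorem 4.6).
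- **The base 2, over the reals.** With no hypothesis, subset expansion is optimal up to a constant factor among straight-line programs with unit-cost $\exp$ and $\log$, provided $r$ is large enough in terms of $|e|$ (Theorem 4.8).

All of these results concern exact evaluation. They do not restrict floating-point approximation.

Section 2 fixes notation and states the hypotheses. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2. Preliminaries

Let $H=(V,E)$ be a hypergraph with $m$ hyperedges, rank $r=\max_e|e|\ge2$, and volume $\mathrm{Vol}(H)=\sum_e|e|$. The hyperedges containing $v$ form the set $E(v)$, and their other vertices are the *neighbors* of $v$. We write $[k]=\{1,\dots,k\}$ and $b(S)=\sum_{i\in S}b_i$, and denote the coefficient of $t^j$ in $f$ by $f[t^j]$. The notation $\tilde O$ hides powers of $\log r$.

**Definition 2.1** (Adjacency tensor [2, 3]). The set $\beta(e)$ of *blowups* of $e$ consists of the tuples in $e^r$ in which every vertex of $e$ occurs. Given weights $w_e$, the order $r$ tensor $\mathcal A$ equals $w_e$ on $\beta(e)$ for each $e\in E$, and is zero elsewhere.

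TTSV1 and TTSV2 are the vector and matrix
$$
[\mathcal Ab^{r-1}]_v=\sum_{i_2,\dots,i_r}\mathcal A_{v i_2\dots i_r}b_{i_2}\cdots b_{i_r},\qquad
[\mathcal Ab^{r-2}]_{uv}=\sum_{i_3,\dots,i_r}\mathcal A_{uv i_3\dots i_r}b_{i_3}\cdots b_{i_r},
$$
stored sparsely. Define the *edge coefficient*
$$
\Delta_\rho(a;b_1,\dots,b_k)=\sum_{S\subseteq[k]}(-1)^{k-|S|}\bigl(a+b(S)\bigr)^\rho. \tag{2.1}
$$
By inclusion–exclusion, over any commutative ring,
$$
[\mathcal Ab^{r-1}]_v=\sum_{e\in E(v)}w_e\,\Delta_{r-1}\bigl(b_v;(b_u)_{u\in e-v}\bigr). \tag{2.2}
$$
When $\rho!$ is invertible, we also have
$$
\Delta_\rho(a;b_1,\dots,b_k)=\rho!\,\Bigl(\exp(at)\prod_i(\exp(b_it)-1)\Bigr)[t^\rho]. \tag{2.3}
$$
Up to the factorial, the routines Subset-Gen and FFT-Gen of [2] evaluate (2.1) and (2.3), respectively.

*Time* means deterministic time on a word RAM. An operation in a finite field $K$ takes time $\mathrm{polylog}|K|$, so time lower bounds over finite fields also limit the operation counts of algebraic algorithms. For example, suppose an algorithm never branches on the values it computes, and uses only integer constants, $+$, $-$, $\times$, and division by positive integers less than $r$. For prime $r$, it runs unchanged over $\mathbb F_r$. The algorithms of [2, 12] with unit weights can be put in this form by using the polynomial multiplication of [6]. Formula (2.1) needs no division and runs over every field.

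The *histogram problem* takes a list of $M$ conjunctions of literals in $n$ Boolean variables. It asks, for each $0\le j\le M$, for the number $\kappa_j$ of assignments that satisfy exactly $j$ of them.

**Hypothesis 2.2.** For no $\eta>0$ can the histogram problem be solved in time $O(2^{(1-\eta)n})$ on instances with $M\le2^{n^{1/3}}$ and at most $n^{1/3}$ literals per conjunction.

This hypothesis is implied by more familiar ones. An $\mathrm{ACC}^0$ circuit has constant depth and uses NOT gates and unbounded fan-in AND, OR, and fixed-modulus counting gates. Such a circuit of polynomial size can be converted, in quasipolynomial time, into a symmetric function of quasipolynomially many conjunctions of polylogarithmic width [5, 17]. So if Hypothesis 2.2 fails, a single $\eta>0$ gives $O(2^{(1-\eta)n})$-time counting for all polynomial-size $\mathrm{ACC}^0$ circuits, and in particular for polynomial-size CNF formulas of unbounded width. The same $\eta$ works for Max-$k$-SAT for every $k$.

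We do not assume the Exponential Time Hypothesis or its strong form, whose refutations were announced in 2026; see [10, 19]. Those algorithms treat CNF formulas of fixed width, and the saving in the recent Max-$k$-SAT algorithm [7] depends on $k$. We know of no algorithm that violates Hypothesis 2.2. One of our bounds uses instead the *Satisfiability Hypothesis* [10, 14], which states that for no $\epsilon>0$ can CNF-SAT on inputs of length $L$ be solved in time $O(2^{L^{1-\epsilon}})$.

## 3. Tensor times same vector in nearly linear time per hyperedge

The algorithm of [2] multiplies $|e|$ series for each of the $|e|$ vertices of a hyperedge. Both factors of $|e|$ can be removed. The series are rescalings of one another, so their product can be formed by the logarithm–exponential method that Xin, Zhang, and Zhang [18] use for Todd polynomials. The $|e|$ outputs are then the values of a single polynomial.

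Put $\phi(t)=(\exp(t)-1)/t$ and $\tau(t)=\exp(t)/\phi(t)$, and write $\log\phi(t)=\sum_{j\ge1}c_jt^j$.

> **TTSV1-Log:** contribution of one hyperedge $e$ with $|e|\ge2$
>
> 1. Set $D=r-|e|$ and compute $p_j=\sum_{u\in e}b_u^j$ for $1\le j\le D$.
> 2. Compute $G(t)=\exp\bigl(\sum_{j=1}^Dc_jp_jt^j\bigr)\bmod t^{D+1}$.
> 3. Evaluate $P(y)=\sum_{j=0}^D\tau[t^j]\,G[t^{D-j}]\,y^j$ at $y=b_v$ for all $v\in e$.
> 4. For each $v\in e$, add $w_e\,(r-1)!\,P(b_v)\prod_{u\in e-v}b_u$ to entry $v$.

**Proposition 3.1.** *Over a field of characteristic zero or at least $r$, TTSV1 can be computed with $\tilde O\bigl(\sum_e\min\{2^{|e|},r\}\bigr)$ operations, and TTSV2 with $\tilde O(r\,\mathrm{Vol}(H))$ operations.*

*Proof.* If $2^{|e|}\le r$, formula (2.1) gives all TTSV1 contributions of $e$ in $\tilde O(2^{|e|})$ operations. Otherwise $|e|\ge2$, and we use TTSV1-Log. Since $D+1<r$, all series involved are defined modulo $t^{D+1}$, and $G(t)\equiv\prod_{u\in e}\phi(b_ut)$. Correctness follows from (2.3) and the identity
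$$
\exp(b_vt)\prod_{u\in e-v}(\exp(b_ut)-1)=t^{|e|-1}\Bigl(\prod_{u\in e-v}b_u\Bigr)\,\tau(b_vt)\prod_{u\in e}\phi(b_ut).
$$

The $p_j$ are the coefficients of $-tQ'/Q$, where $Q=\prod_{u\in e}(1-b_ut)$. Forming $Q$, inverting a series, taking its logarithm or exponential, and multipoint evaluation each cost $\tilde O(r)$ operations [6, 8, 18]. The products in step 4 come from prefix and suffix products.

For TTSV2, singleton hyperedges are trivial. Otherwise fix $u\in e$ and put $G_u(t)=G(t)\tau(b_ut)$. The contributions of $e$ to entry $(u,v)$ with $v\neq u$, and to entry $(u,u)$, are
$$
w_e(r-2)!\Bigl(\prod_{x\in e-u-v}b_x\Bigr)\bigl(G_u(t)\tau(b_vt)\bigr)[t^D]
\quad\text{and}\quad
w_e(r-2)!\Bigl(\prod_{x\in e-u}b_x\Bigr)G_u[t^{D-1}].
$$
Step 3, with $G_u$ in place of $G$, yields the row of $u$ in $\tilde O(r)$ operations. ∎

## 4. Lower bounds for tensor times same vector

We use three kinds of exponent in (2.1). When $\rho+1$ is prime, the edge coefficient counts subset sums. When $\rho$ is a sum of powers of the characteristic, it encodes permanents. When $\rho$ is irrational, its terms are algebraically independent.

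### 4.1. Prime rank approach

To see the idea, take $r=7$ and a hyperedge with entries $4,1,2$. Then
$$
\Delta_6(4;1,2)=7^6-6^6-5^6+4^6\equiv0-1-1+1=-1\pmod 7.
$$
The terms fail to cancel only because one subset of $\{1,2\}$ sums to $7-4$. In general, we have the following.

**Lemma 4.1.** *Let $r$ be prime and $k\ge1$. Let $\theta,b_1,\dots,b_k$ be positive integers with $\theta<r$ and $b([k])<r$. Then*
$$
\Delta_{r-1}(r-\theta;b_1,\dots,b_k)\equiv-\sum_{S:\,b(S)=\theta}(-1)^{k-|S|}\pmod r .
$$

*Proof.* We have $|b(S)-\theta|<r$. By Fermat's little theorem, $(b(S)-\theta)^{r-1}$ is congruent to 0 if $b(S)=\theta$, and to 1 otherwise. The signs $(-1)^{k-|S|}$ over all $S$ sum to zero. ∎

We will reduce the histogram problem to counting subset sums. To force several partial assignments to agree, we use Behrend's construction [4], as Abboud, Bringmann, Hermelin, and Shabtay [1] did for Subset Sum. Their reduction starts from sparse formulas of fixed width. Our instances have far more constraints than variables, so we cannot give each constraint its own digit. We compute moments instead.

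**Lemma 4.2.** *Let $h\ge2$, $M\ge1$, and $U\ge\max\{M^h,2h\}$ be integers, and put $B=U^{h+5}$. For $\sigma\in\{0,\dots,U-1\}^h$, define*
$$
\psi(\sigma)=1+2M\Bigl(\sum_{l=1}^h\sigma_l(MU)^{l-1}+\|\sigma\|_2^2\,(MU)^h\Bigr).
$$

*(a) Any sum of at most $M$ values of $\psi$ is less than $B$.*

*(b) If $0\le d,d'\le M$ and $\psi(\sigma^1)+\dots+\psi(\sigma^{d})=d'\psi(\sigma)$, then $d=d'$ and every $\sigma^i$ equals $\sigma$.*

*Proof.* Use the mixed radix $2M,MU,\dots,MU$ with an unbounded leading digit. Adding $d\le M$ values produces no carries. The digits of the sum are therefore $d$, the coordinates of $\sum_i\sigma^i$, and $\sum_i\|\sigma^i\|_2^2<MhU^2$. Hence the sum is less than $2hM^{h+2}U^{h+2}\le B$, which proves (a).

For (b), comparing digits gives $d=d'$, $\sum_i\sigma^i=d\sigma$, and $\sum_i\|\sigma^i\|_2^2=d\|\sigma\|_2^2$. It follows that $\sum_i\|\sigma^i-\sigma\|_2^2=0$. ∎

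**Theorem 4.3.** *Fix $0<\epsilon<1/2$ and $c\ge1$. Consider inputs $(H,v,b)$ in which*

- *$H$ has $m$ hyperedges, unit weights, and prime rank $r$;*
- *all hyperedges but one have the same size and lie in a common set of at most $r^\epsilon$ vertices;*
- *$v$ is a vertex, and the entries of $b$ belong to $[r]$.*

*If $[\mathcal Ab^{r-1}]_v\bmod r$ can be computed on these inputs in time $O(mr^{1-\epsilon}+r^c)$, then Hypothesis 2.2 fails with $\eta=\epsilon/(9c)$.*

*Proof.* Take a histogram instance as in Hypothesis 2.2, with $n$ large. Set
$$
h=\lceil12/\epsilon\rceil,\qquad g=h\lceil n^{1/3}\rceil,\qquad U=2^g,\qquad N=\Bigl\lfloor\frac{n}{4chg}\Bigr\rfloor,\qquad n'=hgN.
$$
Then Lemma 4.2 applies, $N=o(n)$, $n'=n/(4c)-o(n)$, and $B^N=2^{(1+5/h)n'}$.

Call the first $n'$ variables *inner* and the others *outer*. Divide the inner variables into $N$ blocks of size $hg$, and identify the assignments to a block with $\{0,\dots,U-1\}^h$. Let $P(\xi,\alpha)$ be the number of conjunctions satisfied by inner assignment $\xi$ and outer assignment $\alpha$. It suffices to compute the moments
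$$
\sum_\alpha\sum_\xi P(\xi,\alpha)^j=\sum_{i=0}^M\kappa_i\,i^j\qquad(0\le j\le M),
$$
since this Vandermonde system can be solved for the $\kappa_i$ in time $\mathrm{poly}(n,M)$.

*Step 1: moments are constant terms.* A *piece* consists of a conjunction $C$ from the list, together with an assignment $\sigma^i$ to each block $i$ that $C$ touches, such that these assignments satisfy the inner literals of $C$. Its *value* is $\sum_i\psi(\sigma^i)B^{i-1}$, summed over those blocks. Let $X_0$ be the set of pieces. Let $X_0^\alpha$ consist of the pieces whose conjunction has all its outer literals satisfied by $\alpha$. Then $P(\xi,\alpha)$ is the number of pieces in $X_0^\alpha$ that agree with $\xi$.

A *checker* for block $i\in[N]$ is a pair $(\sigma,d)$, where $\sigma$ is an assignment to that block and $0\le d\le M$. Its value is $-d\psi(\sigma)B^{i-1}$. Let $X_i$ be the set of checkers for block $i$. Every piece or checker $x$ has $|\mathrm{val}(x)|<B^N$. Define Laurent polynomials
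$$
f_0^\alpha=\sum_{x\in X_0^\alpha}y^{\mathrm{val}(x)},\qquad f_i=\sum_{x\in X_i}y^{\mathrm{val}(x)}\quad(i\in[N]).
$$
We claim that, for $0\le j\le M$,
$$
\sum_\xi P(\xi,\alpha)^j=\bigl((f_0^\alpha)^jf_1\cdots f_N\bigr)[y^0]. \tag{4.1}
$$

A term on the right selects a sequence of $j$ pieces and one checker per block. The checkers specify an inner assignment $\xi$ and numbers $d_1,\dots,d_N$. By Lemma 4.2(a), the total value is $\sum_i\delta_iB^{i-1}$, where the contribution $\delta_i$ of block $i$ satisfies $|\delta_i|<B$. The total therefore vanishes exactly when every $\delta_i$ does.

By Lemma 4.2(b), $\delta_i=0$ exactly when $d_i$ is the number of selected pieces touching block $i$ and all of them agree with $\xi$ there. So the right side of (4.1) counts assignments $\xi$ together with sequences of $j$ pieces from $X_0^\alpha$ that agree with $\xi$. This proves the claim.

*Step 2: constant terms are subset counts.* Introduce a variable $z$ and put
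$$
Q_0^\alpha=\prod_{x\in X_0^\alpha}(1-zy^{\mathrm{val}(x)}),\qquad Q_i=\prod_{x\in X_i}(1-zy^{\mathrm{val}(x)}).
$$
Modulo $z^2$ we have $1-Q_0^\alpha\equiv zf_0^\alpha$ and $1-Q_i\equiv zf_i$. Thus (4.1) equals the coefficient of $z^{j+N}y^0$ in $(1-Q_0^\alpha)^j\prod_i(1-Q_i)$. Expanding this product gives
$$
\sum_\xi P(\xi,\alpha)^j=\sum_{\nu=0}^j\ \sum_{J\subseteq[N]}(-1)^{\nu+|J|+j+N}\binom j\nu\,T_\alpha(j,\nu,J).
$$
Here $T_\alpha(j,\nu,J)$ counts the subsets of size $j+N$ and total value zero in $X^\alpha$, the disjoint union of $\nu$ copies of $X_0^\alpha$ and the sets $X_i$ with $i\in J$.

There are $2^{o(n)}$ triples $(j,\nu,J)$. Fix one. It remains to compute $T=\sum_\alpha T_\alpha(j,\nu,J)$.

*Step 3: subset counts are TTSV1 entries.* Let $X\supseteq X^\alpha$ be the corresponding union with $X_0$ in place of $X_0^\alpha$. Put
$$
L=M|X_0|+\sum_{i=1}^N|X_i|,\qquad Z=LB^N,\qquad\theta=(j+N)Z,\qquad R=2LZ(L+n).
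$$
We have $|X_0|\le MU^{hn^{1/3}}$ and $|X_i|=(M+1)U^h$. Hence $L=2^{o(n)}$, $|X|\le L$, and $j+N\le L$. Choose a prime $r\in(R,2R]$. For large $n$,
$$
2^{n'}\le r\le2^{(1+6/h)n'}. \tag{4.2}
$$

Create the following vertices and entries of $b$:

- a vertex $v$, with entry $r-\theta$;
- each $x\in X$, with entry $Z+\mathrm{val}(x)\in(0,2Z)$;
- a *dummy* $x'$ for each $x\in X$, and a dummy for each literal on an outer variable, all with entry $2LZ$.

For each $\alpha$, form a hyperedge $e_\alpha$ from $v$, the set $X^\alpha$, the dummies $x'$ with $x\in X\setminus X^\alpha$, and the dummies of the literals true under $\alpha$. These hyperedges are distinct. They all have size $k+1$, where $k=|X|+n-n'$, and together they use $2^{o(n)}\le r^\epsilon$ vertices. Finally, add one hyperedge consisting of $r$ new vertices with entry 1. The resulting input has the required form, with $m=2^{n-n'}+1$.

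The entries on $e_\alpha-v$ are positive and sum to at most $R<r$. A subset with sum $\theta$ contains no dummy, because $2LZ>\theta$. For $S\subseteq X^\alpha$, we have $b(S)=|S|Z+\mathrm{val}(S)$ with $|\mathrm{val}(S)|<Z$. So $b(S)=\theta$ exactly when $|S|=j+N$ and $\mathrm{val}(S)=0$. Lemma 4.1 and (2.2) now give
$$
[\mathcal Ab^{r-1}]_v\equiv(-1)^{k+j+N+1}\,T\pmod r.
$$

Since $0\le T\le2^{n+L}$, repeating the construction with $n+L$ distinct primes in $(R,2R]$ determines $T$ by Chinese remaindering. That many primes exist by Chebyshev's estimates, and a sieve finds them in time $O(2^{n/2})$.

*Step 4: running time.* We make $2^{o(n)}$ calls, and each input is built in time $2^{n-n'+o(n)}+O(r)$. By (4.2) and the choice of $h$, we have $r^{1-\epsilon}\le2^{(1-\epsilon/2)n'}$ and $r^c\le2^{n/2}$. The total time is therefore
$$
2^{o(n)}\bigl(2^{n-\epsilon n'/2}+2^{n/2}\bigr)=2^{(1-\epsilon/(8c))n+o(n)}.\qquad∎
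$$

**Corollary 4.4.** *Assume Hypothesis 2.2. For no $\epsilon>0$ can TTSV1 or TTSV2 be computed in time $O(r^{1-\epsilon}\mathrm{Vol}(H))+\mathrm{poly}(r)$ in either of these settings:*

*(a) over $\mathbb F_r$, for prime $r$ and unit weights;*

*(b) exactly, for vectors with entries in $[r]$, with unit weights or with the weights $w_e=|e|/|\beta(e)|$ of [3].*

*Proof.* The hypergraphs constructed above have $\mathrm{Vol}(H)\le r+mr^{o(1)}$ and $m\le\mathrm{poly}(r)$. On them, the stated time is within the bound of Theorem 4.3 for a smaller $\epsilon$ and some $c$. For TTSV2, multiplying row $v$ by $b$ gives the required entry of TTSV1.

In (b), this entry has $\mathrm{poly}(r)$ bits, and all hyperedges at $v$ have the same weight. We can therefore divide out the weight and reduce modulo $r$ in time $\mathrm{poly}(r)$. ∎

Part (a) matches Proposition 3.1 in the exponent of $r$. Part (b) places no restriction on the arithmetic that an algorithm uses, but we do not claim it is tight in bit complexity.

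### 4.2. Frobenius approach

We next consider routines that, like subset expansion, depend only polylogarithmically on $r$. Let $q$ be a power of the characteristic and take $\rho=1+q+\dots+q^{k-1}$. The map $x\mapsto x^q$ is additive, so
$$
\Delta_\rho(0;b_1,\dots,b_k)=\sum_{S\subseteq[k]}(-1)^{k-|S|}\prod_{j=0}^{k-1}\sum_{i\in S}b_i^{q^j}.
$$
This is Ryser's formula [11] for the permanent of the matrix $(b_i^{q^j})$. That matrix is special, since its first row determines the others. The next lemma removes the restriction by interpolating along a curve, a standard device in reductions for the permanent.

**Lemma 4.5.** *Let $\rho_0,\dots,\rho_{d-1}$ be positive integers with sum $D$, and let $q\ge dD$ be a prime power. Put $\rho=\sum_j\rho_jq^j$ and $K=\mathbb F_{q^d}$. There are $dD$ linear forms $\ell_z$ over $K$ and scalars $\lambda_z\in K$, computable in time $\mathrm{poly}(q)$, such that*
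$$
\prod_{j=0}^{d-1}y_j^{\rho_j}=\sum_z\lambda_z\,\ell_z(y)^\rho\qquad\text{for all }y\in\mathbb F_q^d.
$$

*Proof.* Write $K=\mathbb F_q(\omega)$. Such a presentation can be found deterministically in time $\mathrm{poly}(q,d)$ [13]. The conjugates $\omega_i=\omega^{q^i}$, $0\le i<d$, are distinct.

Take the Lagrange basis polynomials in $K[Y]$ for these $d$ points. Express each of their coefficients as a polynomial in $\omega$ over $\mathbb F_q$ of degree less than $d$, and replace $\omega$ by a variable $Z$. This gives polynomials $c_j\in\mathbb F_q[Z,Y]$, of degree less than $d$ in $Z$, such that $c_j(\omega,\omega_i)$ is 1 for $i=j$ and 0 otherwise.

For $y\in\mathbb F_q^d$, set
$$
C(Z,Y)=\sum_jy_jc_j(Z,Y),\qquad W(Z)=\prod_iC(Z,\omega_i)^{\rho_i}.
$$
Then $\deg W<dD$ and $W(\omega)=\prod_iy_i^{\rho_i}$.

For $z\in\mathbb F_q$, define $\ell_z(y)=C(z,\omega)$. The coefficients of $C(z,Y)$ lie in $\mathbb F_q$, so $C(z,\omega_i)=\ell_z(y)^{q^i}$. Consequently $W(z)=\ell_z(y)^\rho$. Interpolation at any $dD$ points of $\mathbb F_q$ gives $W(\omega)=\sum_z\lambda_zW(z)$, with coefficients $\lambda_z$ that do not depend on $y$. ∎

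**Theorem 4.6.** *Consider the problem of computing $\Delta_\rho(a;b_1,\dots,b_k)$, given a finite field $K$, elements $a,b_1,\dots,b_k\in K$, and $\rho\ge k$ in binary. Put $\Lambda=\log_2(\rho|K|)$, so that (2.1) takes time $2^k\,\mathrm{poly}(k,\Lambda)$. Let $0<\epsilon<1$.*

*(a) The problem is #P-hard under polynomial-time Turing reductions.*

*(b) Under the Satisfiability Hypothesis, it cannot be solved in time $2^{O((k+\Lambda)^{1-\epsilon})}$.*

*(c) Under Hypothesis 2.2, it cannot be solved in time $2^{(1-\epsilon)k}\,\mathrm{poly}(k,\Lambda)$.*

*Proof.* Let $L_0,\dots,L_{d-1}$ be affine forms over $\mathbb F_q$ in $n\le d$ variables. In the notation of Lemma 4.5, write
$$
\ell_z(L_0(s),\dots,L_{d-1}(s))=a_z+\sum_ib_{z,i}s_i.
$$
The lemma and (2.1) give
$$
\sum_{s\in\{0,1\}^n}(-1)^{n-|s|}\prod_jL_j(s)^{\rho_j}=\sum_z\lambda_z\,\Delta_\rho(a_z;b_{z,1},\dots,b_{z,n}). \tag{4.3}
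$$
The left side thus reduces to $dD$ edge coefficients with $k=n$ and $\Lambda=O(d\log q)$. The sign can be cancelled by including the $n$ forms $2s_i-1$, each with exponent 1.

(a) For an $n\times n$ zero-one matrix, let the $L_j$ be the linear forms given by its rows, and take every $\rho_j=1$. By Ryser's formula, (4.3) is the permanent in $\mathbb F_q$. The residues modulo the first $n$ primes $q>n^2$ determine the integer permanent, which is #P-hard to compute [15].

For (b) and (c), we compute counts modulo each of the first $n+1$ odd primes $p>n$. This suffices for counts of size at most $2^n$. In each case, $q$ is the least power of $p$ with $q\ge dD$, and repeated literals are removed beforehand.

(b) Given a CNF formula with $n$ variables and $M$ clauses, let $L_j(s)$ count the true literals in clause $j$, and take $\rho_j=p-1$. In characteristic $p$, the power $L_j(s)^{p-1}$ is the indicator that the clause is satisfied. With the sign cancelled, (4.3) counts satisfying assignments modulo $p$.

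Here $d=n+M$ and $q=\mathrm{poly}(d)$. For a formula of length $L$, we make $\mathrm{poly}(L)$ calls with $k+\Lambda=O(L\log L)$. An algorithm as in (b) would therefore solve CNF-SAT in time $O(2^{L^{1-\epsilon/2}})$.

(c) Given a histogram instance, let the affine form $F_i(s)$ count the false literals in conjunction $i$. Take $\gamma\in\mathbb F_q$ and put $x=\gamma^{p-1}$. Then
$$
\prod_{\zeta\in\mathbb F_p^\times}\bigl(\gamma-\zeta F_i(s)\bigr)=x-F_i(s)^{p-1},
$$
which equals $x$ if the conjunction is satisfied and $x-1$ otherwise. Use all these affine forms, together with the sign-cancelling ones, each with exponent 1. Then $d=D=n+M(p-1)$, and (4.3) evaluates
$$
\sum_{j=0}^M\kappa_j\,x^j(x-1)^{M-j}.
$$

As $\gamma$ varies, $x$ takes $1+(q-1)/(p-1)\ge M+1$ values. The polynomials $x^j(x-1)^{M-j}$ are linearly independent and have degree $M$, so interpolation recovers every $\kappa_j$ modulo $p$.

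In all, we make $\mathrm{poly}(n,M)$ calls with $k=n$ and $\Lambda=\mathrm{poly}(n,M)$. An algorithm as in (c) would solve the histogram problem in time $2^{(1-\epsilon)n}\,\mathrm{poly}(n,M)$, contradicting Hypothesis 2.2. ∎

### 4.3. Irrational exponent approach

The preceding bounds are conditional, and they do not cover unit-cost arithmetic with arbitrary real constants. We now prove a bound that has neither limitation, at the price of taking $r$ very large.

An *elementary program* is a sequence of steps, each applying $+$, $-$, $\times$, $\div$, $\exp$, or $\log$ to inputs, real constants, or earlier results. It *computes* $F$ if, on some open ball in the positive orthant, every step is defined and the last result equals $F$. A power of a positive number costs three steps in this model, whatever the exponent, so degree arguments give no lower bound.

Collecting terms in (2.2) gives
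$$
[\mathcal Ab^{r-1}]_v=\sum_{S\ni v}\mu(S)\,b(S)^{r-1},\qquad\text{where }\ \mu(S)=\sum_{e\supseteq S}(-1)^{|e|-|S|}w_e. \tag{4.4}
$$
Let $\chi(v)$ be the number of sets $S\ni v$ with $\mu(S)\neq0$. We show that at high rank each of these sets costs a step.

The argument first allows the exponent to be real. For $S\subseteq[k]$ put $\ell_S=a+b(S)$, and for $\alpha\in\mathbb R$ and real coefficients $\mu_S$ put
$$
F_{\alpha,\mu}(a,b_1,\dots,b_k)=\sum_{S\subseteq[k]}\mu_S\,\ell_S^{\alpha}.
$$
Lower bounds for programs with $\exp$ and $\log$ were studied in [9]. Passing from irrational exponents to large integer ones also appears, for a different problem, in [20].

**Lemma 4.7.** *If $\alpha$ is irrational, an elementary program computing $F_{\alpha,\mu}$ has at least as many steps as $\mu$ has nonzero entries.*

*Proof.* Let $f_1,\dots,f_s$ be the results of the steps, regarded as analytic functions on the ball. Put $\mathcal R=\mathbb R(a,b_1,\dots,b_k)$ and $\mathcal K=\mathcal R(f_1,\dots,f_s)$. The transcendence degree of $\mathcal K$ over $\mathcal R$ is at most $s$. By induction on the steps, $\mathcal K$ is closed under partial derivatives.

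The operator $\prod_{i\in S}\partial_{b_i}\prod_{i\notin S}(\partial_a-\partial_{b_i})$ annihilates $\ell_{S'}^\alpha$ for every $S'\ne S$. It therefore sends $F_{\alpha,\mu}$ to
$$
\mu_S\,\alpha(\alpha-1)\cdots(\alpha-k+1)\,\ell_S^{\alpha-k}.
$$
Hence $\ell_S^\alpha\in\mathcal K$ whenever $\mu_S\ne0$. It remains to show that the functions $\ell_S^\alpha$ are algebraically independent over $\mathcal R$.

Suppose they are not, and take a shortest relation $g_1+\dots+g_t=0$. Here $g_i=c_i\prod_S\ell_S^{\alpha\nu_{i,S}}$, with nonzero $c_i\in\mathcal R$ and distinct nonnegative integer vectors $\nu_i$. Necessarily $t\ge2$. We have $\partial_ag_i=h_ig_i$, where
$$
h_i=\frac{\partial_ac_i}{c_i}+\alpha\sum_S\frac{\nu_{i,S}}{\ell_S}\in\mathcal R.
$$
The relation $\sum_i(h_i-h_1)g_i=0$ is shorter, so its coefficients all vanish. In particular, $h_2=h_1$.

View $h_i$ as a rational function of $a$ over $\mathbb R(b_1,\dots,b_k)$. The points $-b(S)$ are distinct, and the residue of $h_i$ at $-b(S)$ lies in $\alpha\nu_{i,S}+\mathbb Z$. Thus $\alpha(\nu_{1,S}-\nu_{2,S})\in\mathbb Z$ for every $S$. Since $\alpha$ is irrational, $\nu_1=\nu_2$, a contradiction. ∎

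**Theorem 4.8.** *For every $k$ there is an $r_0(k)$ with the following property. Let $H$ have real weights and rank $r\ge r_0(k)$, and let $v$ have $k$ neighbors. Then every elementary program computing $[\mathcal Ab^{r-1}]_v$ has at least $\chi(v)$ steps.*

*In particular, if $v$ lies in a single hyperedge $e$, with $w_e\neq0$ and $r\ge r_0(|e|-1)$, the shortest program has between $2^{|e|-1}$ and $5\cdot2^{|e|-1}$ steps.*

*Proof.* Let $\mathcal E$ be the set of real $\alpha$ for which there is a coefficient vector $\mu$ such that $F_{\alpha,\mu}$ is computed in fewer steps than $\mu$ has nonzero entries. Such programs have fewer than $2^k$ steps, so there are finitely many of them up to the choice of constants.

Membership in $\mathcal E$ is therefore expressed by a first-order formula over $(\mathbb R,+,\times,<,\exp)$. The formula is a finite disjunction over program shapes and supports of $\mu$. Each disjunct says that there exist coefficients, constants, and a ball in the positive orthant, such that at every point of the ball the steps are defined and the result is $\sum_S\mu_S\exp(\alpha\log\ell_S)$.

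By Wilkie's theorem [16], every subset of $\mathbb R$ defined by such a formula is a finite union of points and intervals. By Lemma 4.7, $\mathcal E$ contains no irrational number. Hence $\mathcal E$ is finite. Choose $r_0(k)$ so that $r_0(k)-1$ exceeds all its elements.

Now take a program for entry $v$, and fix the inputs other than those of $v$ and its neighbors at the center of its ball. By (4.4), it then computes some $F_{r-1,\mu}$ with $\chi(v)$ nonzero coefficients. Since $r-1\notin\mathcal E$, it has at least $\chi(v)$ steps.

For a single hyperedge, $\chi(v)=2^{|e|-1}$. Subset expansion uses at most one step per subset to form its sum, three to take the power, and one to accumulate the result. The first subset needs no addition, which leaves a step for multiplying by $w_e$. ∎

## 5. Conclusion and future work

For exact TTSV1, a hyperedge costs at most $\tilde O(\min\{2^{|e|},r\})$ arithmetic operations. Under Hypothesis 2.2, a single large hyperedge can force an average cost of $r^{1-o(1)}$ on all the others, over $\mathbb F_r$ or the integers, even when they are small and overlap heavily. Routines polylogarithmic in $r$ cannot lower the base of $2^{|e|}$ over finite fields under the same hypothesis. For elementary real programs, the base 2 is necessary unconditionally at sufficiently large rank.

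Several questions remain. First, our bounds treat the two terms of the minimum separately, and do not determine the cost near the crossover $|e|\approx\log_2r$. Second, the proof of Theorem 4.8 gives no explicit value of $r_0(k)$. Third, we do not know whether Theorem 4.3 extends to unit-cost real arithmetic with unrestricted division. Finally, a hyperedge contributes only $|e|^2$ entries to TTSV2, while Proposition 3.1 spends $\tilde O(r|e|)$ operations on it. It would be useful to know whether $\tilde O(r+|e|^2)$ operations suffice.
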